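\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}

\newcommand{\ty}{\tilde{Y}}
\newcommand{\tx}{\tilde{X}}
\newcommand{\tl}{\tilde{L}}
\newcommand{\tr}{\tilde{R}}
\newcommand{\td}{\tilde{D}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bg}{\mathbf{g}}

\newtheorem{pro}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]

\begin{document}

\title{\bf Distribution-Free Loss Functions in Doubly Truncated Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank methods for doubly truncated regression minimize a loss that compares the observations two at a time. Without truncation, such a loss is Fisher consistent for every error distribution. With truncation, the true parameter can be its maximizer. We ask how many observations a loss must compare at a time to be valid without a shape assumption, and show that the answer is four. Pairs suffice for log-concave errors. If log-concavity is relaxed by an arbitrarily small amount, every Fisher consistent loss of order at most three has constant risk. In a two-sample problem the obstruction persists at every sample size, on a finite list of identified models, even when the loss depends arbitrarily on the sample size and the design. We then form a bounded loss of order four from the signs of the comparable pairs. Its risk vanishes exactly on the identified set. Its minimizer is asymptotically normal under mild conditions, and a penalized version has the oracle property. We also show that no nontrivial Fisher consistent loss of any order is convex.
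\end{abstract}

\section{Introduction}

A response is doubly truncated when it enters the sample only if it lies between two limits, and nothing is recorded about the remaining subjects. The quasar luminosities of Efron and Petrosian (1999) are the standard example. The same sampling scheme occurs in econometrics and in survival studies.

For the linear model without truncation, the sum of the absolute differences of the residuals (Jaeckel, 1972) is a convex loss whose risk is minimized at the true slope, whatever the error distribution. For single truncation, Bhattacharya et al. (1983) restricted the comparison to the so-called comparable pairs, and Lai and Ying (1991) developed general rank estimating equations. Honor\'e and Powell (1994) constructed pairwise losses, which identify the slope under a shape condition of log-concavity type. Chen and Zhou (2012) used the entire truncated distribution in order to weaken the identification requirements.

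For double truncation, Alan et al. (2014) extended the pairwise losses, again with a shape condition. Ying et al. (2020) proposed a Mann-Whitney-type loss. They assumed that the true parameter is the unique global minimizer of its risk, and noted that this is in general not verifiable. Zheng et al. (2022) added the adaptive LASSO penalty to the same loss for variable selection, and designed an iterative algorithm to cope with its non-convexity. Thus two properties of the classical loss, validity for all error distributions and convexity, have been lost along the way. It is natural to ask whether a better pairwise loss would restore them and, if not, how many observations must be compared at a time. We are not aware of earlier work on this question.

We show that the smallest order of a nontrivial Fisher consistent loss is two for log-concave errors, and that it jumps to four as soon as the second derivative of the log density is allowed to be slightly positive. Triples do not help, and convexity cannot be restored at any order. These lower bounds also hold under single truncation. For a two-sample design we prove a finite sample version that covers every sum of terms involving at most three responses, with arbitrary weights and bandwidths. In the other direction, we give an explicit loss of order four that recovers the slope whenever the model identifies it. The assumption of Ying et al. (2020) is thereby replaced by identifiability, and their positive definiteness condition by a weaker one.

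Several ideas are borrowed. Casalaina-Martin et al. (2017) studied losses that use several observations, and showed that matching two mixtures of product distributions gives a lower bound on their number. McCormack (2025) related the sample size needed for an unbiased test to the degree of a separating polynomial. Our contribution on this side is the argument for truncated regression, the explicit matching mixtures, and the resulting error bound for all sample sizes. On the other side, squaring and integrating a moment condition is the device of Bierens (1982) and Dom\'{\i}nguez and Lobato (2004). What has to be proved here is that the signs of the comparable pairs lose no identifying information. The step from pairs to quadruples parallels the step from Kendall's tau to the statistic of Bergsma and Dassios (2014).

Section 2 sets up the model and defines the order of a loss. Section 3 states the lower bounds, the new loss and its large sample properties. Section 4 works out two examples, and Section 5 discusses the scope of the results. The proofs are collected in the Appendix.

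\section{Notation, model specification, and loss functions}

Consider the model
\begin{equation}\label{model}
\ty=\beta^\top\tx+\tilde\varepsilon,\qquad \beta\in\Theta\subset\mathbb{R}^p,
\end{equation}
with $p$ fixed and true value $\beta_0$. The truncation limits satisfy $\tl<\tr$ and are finite unless we say otherwise. The design vector $\td=(\tx,\tl,\tr)$ has an unknown distribution $G$. The error is independent of $\td$ and has an unknown density $f$, which is taken to be positive and continuously differentiable. We write $\psi=f'/f$. A subject is observed if and only if $\tl<\ty<\tr$. The observations $Z_i=(Y_i,D_i)$, $D_i=(X_i,L_i,R_i)$, $i=1,\ldots,n$, are therefore independent with distribution
\begin{equation}\label{law}
\PP_{\beta_0,f,G}(dy,dx,d\ell,dr)\ \propto\ I\{\ell<y<r\}f(y-\beta_0^\top x)\,dy\,G(dx,d\ell,dr).
\end{equation}

Let $X_{ij}=X_i-X_j$, $Y_{ij}=Y_i-Y_j$ and $e_i(\beta)=Y_i-\beta^\top X_i$. The residual $e_i(\beta)$ lies in the window $W_i(\beta)=(L_i-\beta^\top X_i,R_i-\beta^\top X_i)$. A pair is comparable if each residual also lies in the window of the other, and its sign is
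\[
s_{ij}(\beta)=I\{e_i(\beta)\in W_j(\beta),\ e_j(\beta)\in W_i(\beta)\}\sgn\{e_i(\beta)-e_j(\beta)\}.
\]
The loss of Ying et al. (2020), which we call the Mann-Whitney loss, is the sum over all pairs of
\begin{equation}\label{mw}
\left|\left[\{e_i(\beta)-e_j(\beta)\}\wedge(R_j-Y_j)\wedge(Y_i-L_i)\right]\vee(L_j-Y_j)\vee(Y_i-R_i)\right|.
\end{equation}

In general, a {\it loss of order $k$} is a measurable kernel $h(z_1,\ldots,z_k;\beta)$, to be averaged over the $k$-tuples of the sample. Its (excess) risk is
\[
\bar h(\beta)=\E\{h(Z_1,\ldots,Z_k;\beta)-h(Z_1,\ldots,Z_k;\beta_0)\}.
\]
The loss has {\it bounded increments} if $h(\cdot;\beta)-h(\cdot;\beta')$ is bounded on the sample space for each $\beta,\beta'\in\Theta$. This holds for (\ref{mw}) when the covariates are bounded. The risk of (\ref{mw}) is denoted by $\bar l$.

A loss should not require knowledge of $G$. For the lower bound we ask only that it work for the exponential tilts $dG_\xi\propto\exp(\xi^\top x)\,dG$, $\xi\in\mathbb{R}^p$, of one given $G$ with bounded covariates. We call the loss {\it Fisher consistent over a class $\cF$} if $\bar h(\beta)\geqslant0$ under $\PP_{\beta_0,f,G_\xi}$ for all $\beta,\beta_0\in\Theta$, $f\in\cF$ and $\xi\in\mathbb{R}^p$. We call it {\it trivial} if $\bar h(\beta)=0$ in all these cases. The classes of interest are
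\[
\cF_\kappa=\{f:\ f\mbox{ is a positive unimodal }C^2\mbox{ density with }(\log f)''\leqslant\kappa\},\qquad\kappa\geqslant0.
\]
Thus $\cF_0$ consists of the smooth positive log-concave densities, and $\cF_\kappa$ with small $\kappa$ is a slight enlargement of it.

\section{Main results on the order of the loss}

\subsection{The Mann-Whitney loss}

We begin with the role of the shape of $f$. The concave case of the following proposition is in essence due to Honor\'e and Powell (1994) and Alan et al. (2014). A proof of both cases is in Appendix A.1.

\begin{pro}\label{pro1}
Assume that $\E\|X_1\|<\infty$ and that $W_1(\beta_0)$ is almost surely contained in an interval $J$. If $\log f$ is concave on $J$, then $\bar l(\beta)\geqslant0$ for all $\beta$. If $\log f$ is convex on $J$, then $\bar l(\beta)\leqslant0$ for all $\beta$. The inequality is strict if the concavity or convexity is strict and $\PP\{W_1(\beta_0)\cap W_2(\beta_0)\ne\emptyset,\ (\beta-\beta_0)^\top X_{12}\neq0\}>0$.
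\end{pro}

For instance, if the windows lie in the log-convex tail of a Student density, the true parameter is a global maximizer of the risk.

\subsection{Losses of order at most three}

The first theorem, proved in Appendix A.2, shows that a different choice of kernel does not cure this failure.

\begin{thm}\label{thm1}
Assume that $\tx$ and $\tl$ are bounded under $G$, where $\tr=\infty$ is allowed. A loss of order $k$ with bounded increments is trivial in each of the following cases:
\begin{enumerate}[i)]
\item $k\leqslant3$ and the loss is Fisher consistent over $\cF_\kappa$ for some $\kappa>0$;
\item $k=1$ and the loss is Fisher consistent over $\cF_0$;
\item $\Theta$ is open and convex, the kernel is convex in $\beta$, and the loss is Fisher consistent over $\cF_0$.
\end{enumerate}
\end{thm}

The idea behind i) is as follows. If $f$ is exponential on the windows, the slope cannot be seen in the data, so the risk is zero. Up to a positive factor, the risk is a non-negative cubic form in $f$. On the segment joining two exponentials it has a double zero at each end, and so it vanishes on the whole segment.

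Theorem \ref{thm1} leaves two possibilities open. One could demand validity only for identified models, and one could let the kernel depend on $n$ and on the whole observed design. We exclude both in the two-sample problem. Let $p=1$ and $X\in\{0,1\}$, and let the truncation interval of group $x$ be $(\ell_x,r_x)$. Let $\Theta$ be a compact interval contained in $(r_1-r_0,r_1-\ell_0)$. For example, both groups may be truncated to $(0,1)$, with $\Theta\subset(0,1)$. If $\ell_0<r_1<r_0$, then $\Theta$ may contain zero, as in variable selection.

\begin{thm}\label{thm2}
In the two-sample problem, let $\kappa>0$. For each $\beta\in\Theta$ there are densities $f_{\beta,1},\ldots,f_{\beta,16}\in\cF_\kappa$ with the following properties, where $\PP_{\beta,j}$ is the distribution of the responses under $(\beta,f_{\beta,j})$ given the group labels.
\begin{enumerate}[i)]
\item If both groups have positive probability, each model $(\beta,f_{\beta,j})$ satisfies conditions C1, C3 and C4 in Appendix A.3. In particular, it identifies $\beta$ within $\Theta$.
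\item There are positive weights $w_{\beta,j}$ with sum one such that the joint distribution of any three responses under $\sum_jw_{\beta,j}\PP_{\beta,j}$ does not depend on $\beta$.
\item For every $n$, every sequence of group labels, every criterion of the form
\[
Q(\beta)=\sum_{i_1,i_2,i_3=1}^n h_{i_1i_2i_3}(Y_{i_1},Y_{i_2},Y_{i_3};\beta)
\]
with real-valued measurable terms, and all $\beta\neq\beta'$ in $\Theta$,
\begin{equation}\label{finite}
\sum_{j=1}^{16}\PP_{\beta,j}\{Q(\beta')\leqslant Q(\beta)\}+\sum_{j=1}^{16}\PP_{\beta',j}\{Q(\beta)\leqslant Q(\beta')\}\geqslant\frac1{62500}.
\end{equation}
\end{enumerate}
\end{thm}

The proof is in Appendix A.2. We have not optimized the constant in (\ref{finite}); what matters is that neither it nor the 32 models depend on $n$ or $Q$. Hence, for any sequence of such criteria, there is a fixed identified model under which the probability of preferring the true value to a fixed false value does not tend to one. No moment or symmetry condition is imposed on the terms, and they may include any penalty that does not involve the responses.

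\subsection{A loss of order four}

Let $V_{ij}=(D_i,D_j,Y_i+Y_j)\in\mathbb{R}^{2p+5}$. Exchanging the residuals of a comparable pair leaves $V_{ij}$ unchanged and reverses $s_{ij}(\beta)$. At the true value, therefore, the signs have conditional mean zero given $V_{ij}$. The proposed loss measures the agreement between the signs of two pairs:
\begin{equation}\label{qn}
q_n(\beta)=\frac1{n^2(n-1)^2}\sum_{i\ne j}\sum_{i'\neq j'}s_{ij}(\beta)\,s_{i'j'}(\beta)\,K(V_{ij},V_{i'j'}),
\end{equation}
where $K(v,v')=\prod_{a=1}^{2p+5}\{1-\Phi(v_a\vee v_a')\}$ and $\Phi$ is the standard normal distribution function. Its kernel has order four and is bounded by one. Let $\bar q(\beta)=\E\{s_{12}(\beta)s_{34}(\beta)K(V_{12},V_{34})\}$. The function $q_n$ takes finitely many values, so it has a minimizer $\hat\beta$ over $\Theta$.

Define the {\it identified set} $\Theta_0$ as the set of $\beta\in\Theta$ for which there is a function $f^\ast\geqslant0$ such that, for almost every $D$, the conditional density of $Y$ on $(L,R)$ is proportional to $f^\ast(y-\beta^\top X)$. Suppose that $\td$ is bounded and $\tr-\tl$ is bounded away from zero. The proof of the next theorem then shows that $\Theta_0$ consists exactly of the slopes that reproduce the distribution (\ref{law}) with some error density and some design distribution.

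We also use the following overlap condition on $G$:
\begin{equation}\label{overlap}
\PP\{W_1(\beta)\cap W_2(\beta)\neq\emptyset,\ \delta^\top X_{12}\ne0\}>0\quad\mbox{for all }\beta\in\Theta\mbox{ and }\delta\neq0.
\end{equation}
It holds whenever $\tx$ has a density, because some rational number lies in $W_1(\beta)$ with positive probability.

\begin{thm}\label{thm3}
For every $G$ and every positive continuously differentiable density $f$:
\begin{enumerate}[i)]
\item $\bar q(\beta)\geqslant0$ on $\Theta$, with equality if and only if $\beta\in\Theta_0$;
\item if $\Theta$ is compact, the distance from $\hat\beta$ to $\Theta_0$ tends to zero in probability;
\item if $f$ is real analytic and (\ref{overlap}) holds, then $\Theta_0=\{\beta_0\}$ and condition C4 holds.
\end{enumerate}
\end{thm}

Theorem \ref{thm3} is proved in Appendix A.3. Part iii) covers the normal, logistic, extreme value and Student densities and their finite mixtures. By Proposition \ref{pro1} and Theorem \ref{thm3}, the losses (\ref{mw}) and (\ref{qn}) are Fisher consistent over $\cF_0$ and $\cF_\kappa$ respectively, and normal errors show that they are nontrivial. Together with Theorem \ref{thm1}, this answers our question.

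\begin{cor}\label{cor1}
Assume that $\td$ is bounded, (\ref{overlap}) holds, and $\Theta$ has at least two points. Among losses with bounded increments, the smallest order of a nontrivial loss that is Fisher consistent over $\cF_\kappa$ is two if $\kappa=0$ and four if $\kappa>0$.
\end{cor}

\subsection{Large sample properties and variable selection}

For variable selection we use a penalty of BIC type. Let $\hat\beta^{S}$ minimize
\[
q_n(\beta)+\lambda_n\|\beta\|_0
\]
over $\Theta$, where $\|\beta\|_0$ is the number of nonzero components. One may take $\lambda_n=\log n/n$. The subscripts 1 and 2 refer to the components at which $\beta_0$ is nonzero and zero, respectively. The matrices $B$ and $\Sigma$ are defined in (\ref{BS}) of Appendix A.3, where the following theorem is proved.

\begin{thm}\label{thm4}
Assume conditions C1 to C4 in Appendix A.3. Then $B$ is positive definite and $\sqrt n(\hat\beta-\beta_0)$ converges in distribution to $N(0,B^{-1}\Sigma B^{-1})$. If $\lambda_n\to0$ and $n\lambda_n\to\infty$, then i) $\hat\beta^S$ and $\beta_0$ have the same support with probability tending to one; ii) $\sqrt n(\hat\beta^S_1-\beta_{0,1})$ converges in distribution to $N(0,B_{11}^{-1}\Sigma_{11}B_{11}^{-1})$.
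\end{thm}

\section{Examples}

Proposition \ref{pro1} might suggest that the Mann-Whitney loss fails only far out in a tail. Two direct calculations show otherwise. Let $\Theta$ be compact with $\beta_0$ in its interior, and let $\tx$ have a density and finite second moments. Let all the true residual windows equal $(u_0,u_1)$, as happens with fixed truncation limits and $\beta_0=0$. By Lemma \ref{lemder}, the Hessian of $\bar l$ at $\beta_0$ is a positive multiple of $H\,\mathrm{Cov}(X_1)$, where
\begin{equation}\label{H}
H=H(u_0,u_1)=2\int_{u_0}^{u_1}f^2(u)\,du-\{f(u_0)+f(u_1)\}\int_{u_0}^{u_1}f(u)\,du.
\end{equation}

For standard Cauchy errors, put $\vartheta=\arctan u_1-\arctan u_0\in(0,\pi)$. Integration gives
\[
H=\frac{(1-u_0u_1)(\sin\vartheta-\vartheta\cos\vartheta)}{\pi^2\{(1+u_0^2)(1+u_1^2)\}^{1/2}}.
\]
Hence $H<0$ if and only if $u_0u_1>1$. The window $(0.1,20)$ is an example, and it retains 45\% of the population.

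For the equal mixture of $N(-3,1)$ and $N(3,1)$ with the window $(-3.5,3.5)$, the two terms of (\ref{H}) are approximately $0.2145$ and $0.2434$, so again $H<0$. The truncation percentage is 31\%, divided equally between the two sides. This is within the range used in the simulations of Zheng et al. (2022), whose errors were log-concave.

In both examples $\beta_0$ is a strict local maximizer of $\bar l$. By the uniform law of large numbers, the minimizer of the Mann-Whitney loss is inconsistent. Both densities are bounded and real analytic, so Theorems \ref{thm3} and \ref{thm4} show that $\hat\beta$ is asymptotically normal and that $\hat\beta^S$ has the oracle property.

\section{Concluding remarks}

Truncation doubles the number of observations that a distribution-free loss must compare. The shape conditions and the non-convexity found in the pairwise literature are therefore forced by the model. The signs of the comparable pairs are nevertheless sufficient for identification, once they are multiplied two at a time.

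The lower bounds concern criteria that are functions of $\beta$ alone. They do not apply to methods that also optimize over a nuisance parameter, such as profile likelihood, or that use weights estimated from all the responses. Theorem \ref{thm2} concerns the comparison of fixed parameter values in a two-sample design, and we do not claim it for every design. The positive results are for fixed $p$, and we make no claim of statistical or computational efficiency for (\ref{qn}). The best choice of $K$ and the case of diverging $p$ remain to be studied.

\appendix

\section{Appendix}

\subsection{More details on the comparable pairs}

Write $t=\beta^\top X_{12}$ and $t_0=\beta_0^\top X_{12}$. Define
\[
\underline t=(Y_1-R_2)\vee(L_1-Y_2),\qquad \overline t=(Y_1-L_2)\wedge(R_1-Y_2).
\]
Then $\underline t<Y_{12}<\overline t$ and
\begin{equation}\label{sign}
s_{12}(\beta)=I\{\underline t<t<Y_{12}\}-I\{Y_{12}<t<\overline t\}.
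\end{equation}
The kernel (\ref{mw}) equals $|Y_{12}-(t\vee\underline t)\wedge\overline t|$. It is Lipschitz in $t$ with derivative $-s_{12}$.

The average $\bar e=\{e_1(\beta_0)+e_2(\beta_0)\}/2$ is a function of $V_{12}$, and the two true residuals are $\bar e\pm(Y_{12}-t_0)/2$. Given $V_{12}$, the difference $Y_{12}$ thus ranges over an interval $(\underline y,\overline y)$, on which it has density $g(y-t_0)$, where
\[
g(a)=c\,f(\bar e+a/2)f(\bar e-a/2)
\]
is even and $c=c(V_{12})$ is a normalizing constant. The pair is comparable at $\beta$ exactly when the exchanged responses $Y_2+t$ and $Y_1-t$ lie in $(L_1,R_1)$ and $(L_2,R_2)$. They have the same sum as $Y_1$ and $Y_2$, so this means that $2t-Y_{12}\in(\underline y,\overline y)$. With $b(t)=\{(t-\underline y)\wedge(\overline y-t)\}_+$, we obtain
\begin{equation}\label{mu}
\mu(t):=\E\{s_{12}(\beta)\mid V_{12}\}=\int_0^{b(t)}\{g(t-t_0+a)-g(t-t_0-a)\}\,da.
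\end{equation}
Since $g$ is even and $C^1$ and $b$ is continuous, $\mu(t_0)=0$ and $\mu'(t_0)=-\gamma$, where
\[
\gamma=2\{g(0)-g(b(t_0))\}.
\]
If $W_1(\beta_0)\cap W_2(\beta_0)=(u_0,u_1)$, then $b(t_0)=2\{(\bar e-u_0)\wedge(u_1-\bar e)\}_+$. If the intersection is empty, then $b(t_0)=0$ and $\gamma=0$.

\medskip

\noindent{\it Proof of Proposition \ref{pro1}}: By Fubini's theorem, $\bar l(\beta)=-\E\int_{t_0}^t\mu(\tau)\,d\tau$. Let $\tau>t_0$ and $0<a<b(\tau)$. Then $\tau+a\in(\underline y,\overline y)$, so both points $\bar e\pm(\tau-t_0+a)/2$ lie in $J$. Also $|\tau-t_0-a|<\tau-t_0+a$. If $\log f$ is concave on $J$, it follows that $g(\tau-t_0+a)\leqslant g(\tau-t_0-a)$, and hence $\mu(\tau)\leqslant0$. In the same way $\mu(\tau)\geqslant0$ for $\tau<t_0$. Thus $\bar l(\beta)\geqslant0$. Convexity reverses these inequalities.

In the strict case, $\mu(\tau)\ne0$ for all $\tau\ne t_0$ near $t_0$ provided that $b(t_0)>0$. Given any two overlapping windows, this event has positive probability.\qed

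\medskip

Let $\alpha_i=\int_{W_i(\beta_0)}f$ be the inclusion probability at $D_i$. The next lemma justifies differentiation under the expectation.

\begin{lem}\label{lemder}
Assume that $f$ is bounded, and write $\delta=\beta-\beta_0$.
\begin{enumerate}[i)]
\item Let $j\in\{0,1\}$ and $\E\|\tx\|^{1+j}<\infty$. Then $\E(|\gamma|\,\|X_{12}\|^{1+j})<\infty$ and
\[
\E\left\{\|X_{12}\|^j\,|\mu(t)+\gamma\,\delta^\top X_{12}|\right\}=o(\|\delta\|)\quad\mbox{as }\delta\to0.
\]
For $j=1$, the Hessian of $\bar l$ at $\beta_0$ is $A=\E(\gamma X_{12}X_{12}^\top)$.
\item Given $D_1,D_2$ with $W_1(\beta_0)\cap W_2(\beta_0)=(u_0,u_1)$, the conditional mean of $\gamma$ is $H(u_0,u_1)/(\alpha_1\alpha_2)$. Moreover, $\gamma=0$ with conditional probability one if and only if $\psi$ is constant on $(u_0,u_1)$.
\end{enumerate}
\end{lem}

\noindent{\it Proof}: i) For $\tau\neq0$ let $\Delta(\tau)=\E\{|\mu(t_0+\tau)/\tau+\gamma|\mid D_1,D_2\}$, and set $\Delta(0)=0$. Given $D_1$ and $D_2$, the variable $\bar e$ has density $1/(c\alpha_1\alpha_2)$ on a bounded interval. This density cancels the factor $c$ in (\ref{mu}). The remaining integrand is bounded for $|\tau|\leqslant1$, because $f$ is $C^1$ and the windows are bounded. Hence $\Delta(\tau)\to0$ as $\tau\to0$.

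By (\ref{sign}), the sign can change between $t_0$ and $t_0+\tau$ only if one of the five numbers $Y_{12}$, $Y_1-R_2$, $L_1-Y_2$, $Y_1-L_2$, $R_1-Y_2$ lies between these two points. The conditional density of $Y_i$ is at most $\|f\|_\infty/\alpha_i$. Therefore
\[
\E\{|\mu(t_0+\tau)|\mid D_1,D_2\}\leqslant M|\tau|,\qquad M=10\|f\|_\infty/(\alpha_1\alpha_2).
\]
Fatou's lemma gives $\E(|\gamma|\mid D_1,D_2)\leqslant M$, so $\Delta\leqslant2M$. The distribution of $D_i$ is proportional to $\alpha_i\,dG$, and hence $\E(M\|X_{12}\|^{1+j})<\infty$. The expectation in i) is at most $\|\delta\|\,\E\{\|X_{12}\|^{1+j}\Delta(\delta^\top X_{12})\}$, which is $o(\|\delta\|)$ by dominated convergence. The formula for $A$ follows from $\nabla\bar l(\beta)=-\E\{X_{12}\mu(t)\}$.

ii) For $\bar e$ in the left half of $(u_0,u_1)$,
\[
\gamma=2c\{f^2(\bar e)-f(u_0)f(2\bar e-u_0)\}.
\]
The same formula holds on the right half with $u_1$ in place of $u_0$, and $\gamma=0$ elsewhere. Integrating against $1/(c\alpha_1\alpha_2)$ gives the conditional mean. If $\psi$ is constant on $(u_0,u_1)$, these formulas give $\gamma=0$. Conversely, if $\gamma=0$ on the left half, logarithmic differentiation gives $\psi(u_0+a/2)=\psi(u_0+a)$ for $0<a<u_1-u_0$. Iterating and using continuity, we get $\psi(u_0+a)=\psi(u_0)$.\qed

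\subsection{Proof of the lower bounds}

The classes $\cF_\kappa$ increase with $\kappa$, so we assume that $\kappa\leqslant1$. Call a positive $C^2$ function $\varphi$ on $\mathbb{R}$ {\it admissible} if $-3\leqslant(\log\varphi)'\leqslant-1/2$ and $(\log\varphi)''\leqslant\kappa$.

\begin{lem}\label{lemext}
If $\varphi$ is admissible and $a\in\mathbb{R}$, then some bounded $f\in\cF_\kappa$ is proportional to $\varphi$ on $[a,\infty)$.
\end{lem}

\noindent{\it Proof}: Take $f(u)\propto\varphi(u)\exp\{-(a-u)_+^3\}$. This function is positive, $C^2$, bounded and integrable, and $(\log f)''\leqslant\kappa-6(a-u)_+$. At a critical point, $3(a-u)_+^2\geqslant1/2$, so $(\log f)''\leqslant\kappa-\sqrt6<0$. Every critical point is thus a strict local maximum, and $f$ is unimodal.\qed

\medskip

\noindent{\it Proof of Theorem \ref{thm1}}: It suffices to argue under $G$, since $G$ can be replaced by any of its tilts. Fix $\beta_0,\beta_1\in\Theta$, and let $a$ be a lower bound for $\tl-\beta_0^\top\tx$ and $\tl-\beta_1^\top\tx$. We may symmetrize the kernel without changing its risk. Substituting $y_i=u_i+\beta_0^\top x_i$ in (\ref{law}) and integrating out the design shows that, under $\PP_{\beta_0,f,G}$, the risk $\bar h(\beta_1)$ is a positive multiple of $T(f,\ldots,f)$, where
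\[
T(\varphi_1,\ldots,\varphi_k)=\int_{(a,\infty)^k}\Gamma(u_1,\ldots,u_k)\prod_{i=1}^k\varphi_i(u_i)\,du_i
\]
and $\Gamma$ is a bounded symmetric function that does not depend on $f$. The form $T$ is continuous on $L^1(a,\infty)$ in each argument. By Fisher consistency and Lemma \ref{lemext},
\begin{equation}\label{pos}
T(\varphi,\ldots,\varphi)\geqslant0\quad\mbox{for every admissible }\varphi.
\end{equation}

For $1\leqslant\lambda\leqslant2$, let $\varphi_\lambda(u)=e^{-\lambda u}$, and let $f_\lambda\in\cF_0$ be proportional to $\varphi_\lambda$ on $[a,\infty)$. By (\ref{law}), $\PP_{\beta_0,f_\lambda,G}=\PP_{\beta_1,f_\lambda,G_\xi}$ with $\xi=\lambda(\beta_0-\beta_1)$. Fisher consistency applied to the second representation gives the reverse of (\ref{pos}), so
\begin{equation}\label{zero}
T(\varphi_\lambda,\ldots,\varphi_\lambda)=0,\qquad1\leqslant\lambda\leqslant2.
\end{equation}

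For i), we may add dummy arguments and take $k=3$. Let $\lambda,\lambda'\in[1,1+\sqrt\kappa]$ and $\varphi=\varphi_\lambda+\varphi_{\lambda'}$. The functions $\varphi_\lambda$, $\varphi_{\lambda'}$ and $\varphi$ have logarithmic derivatives in $[-2,-1]$ and second logarithmic derivatives at most $(\lambda-\lambda')^2/4<\kappa$. Each of them therefore remains admissible after adding $\tau\eta$, where $\eta$ is smooth with compact support and $|\tau|$ is small.

By (\ref{pos}) and (\ref{zero}), the cubic form evaluated at $\varphi_\lambda+\tau\eta$ has a local minimum at $\tau=0$. Its derivative there is $3T(\varphi_\lambda,\varphi_\lambda,\eta)$, which must vanish. The functions $\eta$ are dense in $L^1(a,\infty)$, and the same argument applies to $\lambda'$. Hence
\begin{equation}\label{grad}
T(\varphi_\lambda,\varphi_\lambda,\cdot)=T(\varphi_{\lambda'},\varphi_{\lambda'},\cdot)=0.
\end{equation}
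Every term in the expansion of $T(\varphi,\varphi,\varphi)$ has a repeated argument, so $T(\varphi,\varphi,\varphi)=0$ by (\ref{grad}). The perturbation argument now applies to $\varphi$ and gives $T(\varphi,\varphi,\cdot)=0$. Expanding and using (\ref{grad}) again, we find $T(\varphi_\lambda,\varphi_{\lambda'},\cdot)=0$.

The Laplace transform of $\Gamma$ therefore vanishes on $[1,1+\sqrt\kappa]^3$. By analyticity and the uniqueness theorem, $\Gamma=0$ almost everywhere. Thus $\bar h(\beta_1)=0$ for every $f$.

For ii), equation (\ref{zero}) with $k=1$ already states that the Laplace transform of $\Gamma$ vanishes on $[1,2]$.

For iii), choose $\beta_2\in\Theta$ and $\tau\in(0,1)$ with $\beta_0=\tau\beta_1+(1-\tau)\beta_2$. The function $\tau h(\cdot;\beta_1)+(1-\tau)h(\cdot;\beta_2)-h(\cdot;\beta_0)$ is non-negative. Decrease $a$ so that it also bounds $\tl-\beta_2^\top\tx$ from below. By (\ref{zero}) for $\beta_1$ and for $\beta_2$, this function has mean zero under $\PP_{\beta_0,f_\lambda,G}$, so it vanishes almost surely. It also vanishes almost surely under the equivalent distribution $\PP_{\beta_0,f,G}$, for any $f\in\cF_0$. Hence $\tau\bar h(\beta_1)+(1-\tau)\bar h(\beta_2)=0$. Both terms are non-negative, so $\bar h(\beta_1)=0$.\qed

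\medskip

The proof of Theorem \ref{thm2} uses a standard consequence of Bonami's inequality; see O'Donnell (2014, Chapters 9 and 10). We include the argument to fix the constant.

\begin{lem}\label{lembon}
Let $S$ be a polynomial of degree at most three in independent Bernoulli variables with success probabilities in $[1/4,3/4]$. Then $\PP(S\geqslant\E S)$ and $\PP(S\leqslant\E S)$ are both at least $1/62500$.
\end{lem}

\noindent{\it Proof}: We first show, by induction on the number of variables, that $\E S^4\leqslant25^k(\E S^2)^2$ for polynomials of degree at most $k$. This is clear for constants. Write $S=S_0+\chi S_1$, where $\chi$ is the last variable after standardization, and $S_0$ and $S_1$ are polynomials in the other variables of degrees at most $k$ and $k-1$. We have $|\E\chi^3|\leqslant2/\sqrt3$ and $\E\chi^4\leqslant7/3$. Using $2|S_0S_1^3|\leqslant S_0^2S_1^2+S_1^4$,
\begin{align*}
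\E S^4&\leqslant\E S_0^4+9\,\E S_0^2S_1^2+5\,\E S_1^4\leqslant\left\{(\E S_0^4)^{1/2}+5(\E S_1^4)^{1/2}\right\}^2\\
&\leqslant25^k(\E S_0^2+\E S_1^2)^2=25^k(\E S^2)^2.
\end{align*}
Now let $k=3$. Unless $S$ is constant, we may assume that $\E S=0$ and $\E S^2=1$. H\"older's inequality gives $(\E|S|)^2\geqslant1/\E S^4\geqslant25^{-3}$. Also $\E|S|=2\E S_+\leqslant2\,\PP(S>0)^{1/2}$. Hence $\PP(S>0)\geqslant1/(4\cdot25^3)$, and the same holds for $-S$.\qed

\medskip

\noindent{\it Proof of Theorem \ref{thm2}}: We first construct the densities. For $\epsilon>0$, let $a_+(u)$, $a_-(u)$ and $a_0(u)$ be the multiples of $e^{-(1+\epsilon)u}$, $e^{-(1-\epsilon)u}$ and $e^{-u}$ that integrate to one over $(\ell_1,r_1)$. They are defined on all of $\mathbb{R}$. Put $u^\ast=r_1-\min\Theta$, so that $\ell_0<u^\ast<r_0$. For every $\beta\in\Theta$, the residual window of group 1 overlaps $(\ell_0,r_0)$ and lies to the left of $u^\ast$. Let $\eta$ be a smooth probability density with compact support in $(u^\ast,r_0)$. Write $\Pi\varphi=\varphi-\eta\int_{\ell_0}^{r_0}\varphi$, and define
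\[
\varphi_{\beta,\theta,\rho}=\eta+\frac{1+\theta}2\rho e^{-\epsilon\beta}\,\Pi a_++\frac{1-\theta}2\rho e^{\epsilon\beta}\,\Pi a_-.
\]
Let $\rho^\ast=1/\int_{\ell_0}^{r_0}a_0$. As $(\epsilon,\rho)\to(0,\rho^\ast)$, the function $\varphi_{\beta,\theta,\rho}$ converges with two derivatives to $\rho^\ast a_0$, uniformly on compact sets and uniformly in $\beta\in\Theta$ and $|\theta|\leqslant2$.

Let $J$ be a compact interval that contains the residual windows of both groups for all $\beta\in\Theta$. Let $\zeta$ be a smooth function with compact support that equals one on $J$. For $(\epsilon,\rho)$ in a small neighborhood of $(0,\rho^\ast)$, the function $\zeta\varphi_{\beta,\theta,\rho}+(1-\zeta)\rho^\ast a_0$ is admissible. Lemma \ref{lemext} then provides a bounded density in $\cF_\kappa$ that is proportional to $\varphi_{\beta,\theta,\rho}$ on $J$.

Consider the model with this error density and slope $\beta$. The function $\varphi_{\beta,\theta,\rho}$ integrates to one over $(\ell_0,r_0)$. For $y\in(\ell_1,r_1)$ we have $\eta(y-\beta)=0$, and so
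\[
\varphi_{\beta,\theta,\rho}(y-\beta)=\rho e^{\beta}\left\{\frac{1+\theta}2a_+(y)+\frac{1-\theta}2a_-(y)\right\}.
\]
The pair $\bg=(g_0,g_1)$ of response densities in the two groups is therefore
\begin{equation}\label{ruled}
\bg(\beta,\theta,\rho)=\frac{1+\theta}2\,\bg_+(\rho e^{-\epsilon\beta})+\frac{1-\theta}2\,\bg_-(\rho e^{\epsilon\beta}),\qquad\bg_\pm(\rho)=(\eta+\rho\,\Pi a_\pm,\ a_\pm).
\end{equation}
The two lines $\bg_\pm(\cdot)$ do not depend on $\beta$. Let $(g_0^\ast,g_1^\ast)=(\rho^\ast a_0,a_0)$. We shrink the neighborhood so that, in addition,
\begin{equation}\label{ratio}
3/4\leqslant g_x/g_x^\ast\leqslant5/4\quad\mbox{on }(\ell_x,r_x),\qquad x=0,1.
\end{equation}
Fix four distinct values $\rho_1,\ldots,\rho_4$ close enough to $\rho^\ast$, and let $(\theta_1,\ldots,\theta_4)=(-2,-1/2,1/2,2)$. The sixteen densities correspond to the pairs $(\theta_k,\rho_i)$, with one small $\epsilon$ chosen below.

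\smallskip

{\it Part i)}. On the interval $J\cap(-\infty,u^\ast]$, the function $\varphi=\varphi_{\beta,\theta_k,\rho_i}$ has the form $c_+e^{-(1+\epsilon)u}+c_-e^{-(1-\epsilon)u}$, where $c_+c_-$ has the sign of $1-\theta_k^2\neq0$. There $(\log\varphi)''=4\epsilon^2c_+c_-e^{-2u}/\varphi^2$, so $\psi$ is strictly monotone. This gives {\it C4}. If $\beta'\in\Theta_0$, then $f(u)$ and $f(u+\beta'-\beta)$ are proportional on $(\ell_0,r_0)\cap(\ell_1-\beta',r_1-\beta')$. Hence $\psi(u)=\psi(u+\beta'-\beta)$ there. Both arguments lie in the interval of strict monotonicity, so $\beta'=\beta$. This gives {\it C3}. Condition {\it C1} holds by construction.

\smallskip

{\it Part ii)}. Let $\Lambda$ be any polynomial of degree at most three on the affine span of the two lines. The right side of (\ref{ruled}) is affine in $\theta$ for fixed $\rho$, and affine in $\rho$ for fixed $\theta$. Thus $\Lambda\{\bg(\beta,\theta,\rho)\}$ has degree at most three in each of these variables, and interpolation on the $4\times4$ grid is exact. Let $\mathcal L_i$ and $\mathcal N_k$ be the Lagrange polynomials of the nodes $\rho_i$ and $\theta_k$. Since $\bg_\pm(\rho)=\bg(\beta,\pm1,\rho e^{\pm\epsilon\beta})$, we obtain
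\begin{equation}\label{match}
\frac18\sum_{j=1}^4\left[\Lambda\{\bg_+(\rho_j)\}+\Lambda\{\bg_-(\rho_j)\}\right]=\sum_{i=1}^4\sum_{k=1}^4w_{ik}(\beta)\,\Lambda\{\bg(\beta,\theta_k,\rho_i)\},
\end{equation}
where
\[
w_{ik}(\beta)=\frac18\sum_{j=1}^4\left\{\mathcal L_i(\rho_je^{\epsilon\beta})\mathcal N_k(1)+\mathcal L_i(\rho_je^{-\epsilon\beta})\mathcal N_k(-1)\right\}.
\]
As $\epsilon\to0$, $w_{ik}(\beta)$ converges uniformly on $\Theta$ to $\{\mathcal N_k(1)+\mathcal N_k(-1)\}/8$. This limit equals $1/40$ for $\theta_k=\pm2$ and $1/10$ for $\theta_k=\pm1/2$. We fix $\epsilon$ so small that all the weights are positive. Taking $\Lambda=1$ shows that they sum to one. The left side of (\ref{match}) does not depend on $\beta$, so the choice $\Lambda(\bg)=g_{x_1}(y_1)g_{x_2}(y_2)g_{x_3}(y_3)$ proves ii).

\smallskip

{\it Part iii)}. Let $x_1,\ldots,x_n$ be the labels. For each $i$, draw $Y_i'$ and $Y_i''$ from $g^\ast_{x_i}$, all independently, and denote the whole collection by $\mathcal Y$. Its distribution is the same for all 32 models. For a model $\bg$, put $z_i=g_{x_i}/g^\ast_{x_i}$. Given $\mathcal Y$, and independently over $i$, set $Y_i=Y_i'$ with probability
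\[
\{1+z_i(Y_i')-z_i(Y_i'')\}/2,
\]
and set $Y_i=Y_i''$ otherwise. By (\ref{ratio}), this probability lies in $[1/4,3/4]$. Since $\E z_i(Y_i')=\E z_i(Y_i'')=1$, each of the two choices contributes $g_{x_i}/2$ to the density of $Y_i$. The responses thus have the distribution prescribed by $\bg$.

Given $\mathcal Y$, the difference $S=Q(\beta')-Q(\beta)$ is a multilinear polynomial of degree at most three in the $n$ binary choices. Their success probabilities are affine in $\bg$. Hence $\Lambda(\bg)=\E_{\bg}(S\mid\mathcal Y)$ is a polynomial of degree at most three in $\bg$. By (\ref{match}),
\[
\sum_{j=1}^{16}w_{\beta,j}\,\E_{\beta,j}(S\mid\mathcal Y)=\sum_{j=1}^{16}w_{\beta',j}\,\E_{\beta',j}(S\mid\mathcal Y).
\]
If the common value is non-positive, then $\E_{\beta,j}(S\mid\mathcal Y)\leqslant0$ for some $j$, and Lemma \ref{lembon} gives $\PP_{\beta,j}(S\leqslant0\mid\mathcal Y)\geqslant1/62500$. If it is positive, then in the same way $\PP_{\beta',j}(S\geqslant0\mid\mathcal Y)\geqslant1/62500$ for some $j$. In either case, (\ref{finite}) holds conditionally on $\mathcal Y$. Taking expectations completes the proof.\qed

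\subsection{Proof of the large sample properties}

The following conditions are used in Theorem \ref{thm4}.

\medskip

\noindent{\it C1}. The density $f$ is positive, bounded and continuously differentiable.

\noindent{\it C2}. The set $\Theta$ is compact, $\beta_0$ lies in its interior, and $\E\|\tx\|<\infty$.

\noindent{\it C3}. $\Theta_0=\{\beta_0\}$.

\noindent{\it C4}. For every $\delta\neq0$, there is positive probability that $\delta^\top X_{12}\neq0$, the windows $W_1(\beta_0)$ and $W_2(\beta_0)$ overlap, and $\psi$ is not constant on their intersection.

\medskip

None of these conditions restricts the sign of the curvature of $\log f$. Condition {\it C3} is identifiability and {\it C4} is its local counterpart. Suppose that {\it C1} holds and $\E\|\tx\|^2<\infty$. If {\it C4} fails for some $\delta$, then $A\delta=0$ by Lemma \ref{lemder}. Hence {\it C4} follows from the positive definiteness of $A$ assumed by Ying et al. (2020) and Zheng et al. (2022). Section 4 shows that it is strictly weaker.

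The key to Theorem \ref{thm3} is the following uniqueness property of the sign.

\begin{lem}\label{lemsign}
Let $g_1$ and $g_2$ be positive $C^1$ functions on $[0,w]$ such that
\[
\int_0^v\sgn(2u-v)\,g_1(u)g_2(v-u)\,du=0,\qquad0<v<w.
\]
Then $g_1/g_2$ is constant.
\end{lem}

\noindent{\it Proof}: Let $z=g_1/g_2-g_1(0)/g_2(0)$. The product $g_2(u)g_2(v-u)$ is symmetric about $u=v/2$, so
\[
\int_0^v\sgn(2u-v)\,z(u)g_2(u)g_2(v-u)\,du=0.
\]
Differentiation with respect to $v$ gives
\[
z(v)g_2(v)g_2(0)-z(v/2)g_2^2(v/2)+\int_0^v\sgn(2u-v)\,z(u)g_2(u)g_2'(v-u)\,du=0.
\]
Consequently, for some constant $C$,
\begin{equation}\label{gron}
|z(v)|\leqslant\frac{g_2^2(v/2)}{g_2(0)g_2(v)}\,|z(v/2)|+C\int_0^v|z(u)|\,du.
\end{equation}
Choose $v_0\in(0,w)$ so small that $Cv_0\leqslant1/4$ and the fraction in (\ref{gron}) is at most $3/2$ on $[0,v_0]$. Since $z$ is $C^1$ and $z(0)=0$, the number $M=\sup_{0<v\leqslant v_0}|z(v)|/v$ is finite. Inequality (\ref{gron}) gives $M\leqslant(3/4+1/8)M$, so $z=0$ on $[0,v_0]$.

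If $z=0$ on $[0,v_1]$, the first term on the right of (\ref{gron}) vanishes for $v\leqslant2v_1$. Gronwall's inequality then gives $z=0$ on $[0,(2v_1)\wedge w]$. Finitely many such steps cover $[0,w]$.\qed

\medskip

\noindent{\it Proof of Theorem \ref{thm3}}: Let $\nu$ be the standard normal distribution on $\mathbb{R}^{2p+5}$ and $\|\cdot\|_\nu$ the norm of $L^2(\nu)$. With inequalities read componentwise, define
\[
m_n(\beta,v)=\frac1{n(n-1)}\sum_{i\neq j}s_{ij}(\beta)I\{V_{ij}\leqslant v\},\qquad m(\beta,v)=\E\,m_n(\beta,v).
\]
Since $K(v',v'')=\int I\{v'\leqslant v\}I\{v''\leqslant v\}\,\nu(dv)$, we have $q_n(\beta)=\|m_n(\beta,\cdot)\|_\nu^2$ and $\bar q(\beta)=\|m(\beta,\cdot)\|_\nu^2$. The function $m(\beta,\cdot)$ is the distribution function of a finite signed measure and is continuous from above. Hence $\bar q(\beta)=0$ if and only if
\begin{equation}\label{cond}
\E\{s_{12}(\beta)\mid V_{12}\}=0\quad\mbox{almost surely}.
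\end{equation}

i) Given $D_1$ and $D_2$, conditioning on $Y_1+Y_2$ is the same as conditioning on $e_1(\beta)+e_2(\beta)$. If $\beta\in\Theta_0$, the joint density of these two residuals is symmetric on $\{W_1(\beta)\cap W_2(\beta)\}^2$. This gives (\ref{cond}).

Conversely, assume (\ref{cond}) and put $\delta=\beta-\beta_0$. Given $D_i$, the density of $e_i(\beta)$ is proportional to $f(u+\delta^\top X_i)$ on $W_i(\beta)$. Suppose that $W_1(\beta)\cap W_2(\beta)=(u_0,u_0+w)$, and let $g_i(u)=f(u_0+u+\delta^\top X_i)$. For almost every such $(D_1,D_2)$, equation (\ref{cond}) gives the hypothesis of Lemma \ref{lemsign} for almost every $v$, and then for every $v$ by continuity. It follows that
\begin{equation}\label{glue}
\psi(u+\delta^\top X_1)=\psi(u+\delta^\top X_2)\quad\mbox{for all }u\in W_1(\beta)\cap W_2(\beta).
\end{equation}
The set of $(D_1,D_2)$ at which (\ref{glue}) fails is open and has $G\otimes G$ measure zero. Thus (\ref{glue}) holds for every two points in the support of $G$.

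Let $O$ be the union of the windows $W(\beta)$ over this support. By (\ref{glue}), the rule $\psi^\ast(u)=\psi(u+\delta^\top X)$ for $u\in W(\beta)$ defines a continuous function on the open set $O$. Let $\log f^\ast$ be a primitive of $\psi^\ast$ on each component of $O$. Each window lies in one component, and on that window $f^\ast(u)$ is proportional to $f(u+\delta^\top X)$. Hence $\beta\in\Theta_0$.

If $\td$ is bounded and the window lengths are bounded away from zero, then $O$ is bounded with finitely many components, and $\psi^\ast$ is bounded. So $f^\ast$ is bounded away from zero and infinity on $O$, and can be extended and normalized to a density. Let $G^\ast$ be the distribution of the observed $D$ reweighted by $1/\int_{W(\beta)}f^\ast$. Then $\PP_{\beta,f^\ast,G^\ast}=\PP_{\beta_0,f,G}$, as claimed in Section 3.3.

ii) By (\ref{sign}), the kernel $s_{12}(\beta)I\{V_{12}\leqslant v\}$ is the difference of the indicators of two sets, each an intersection of a fixed number of half-spaces in $(Z_1,Z_2)$. These kernels therefore form a uniformly bounded Euclidean class. For such a class, the first order Hoeffding projections form a Euclidean, hence Donsker, class (Nolan and Pollard, 1987). The degenerate remainder of the U-statistic is $O_p(1/n)$ uniformly over the class (Sherman, 1994). In particular,
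\begin{equation}\label{ulln}
\sup_{\beta,v}|m_n(\beta,v)-m(\beta,v)|=O_p(n^{-1/2}),
\end{equation}
and $q_n\to\bar q$ uniformly in probability. At any fixed $\beta$, the function $s_{12}$ is almost surely continuous, so $\bar q$ is continuous. By compactness and i), $\bar q$ is bounded away from zero outside any neighborhood of $\Theta_0$. This proves ii).

iii) Suppose that $\beta\in\Theta_0$ and $\beta\neq\beta_0$. By (\ref{overlap}) and (\ref{glue}), there is a $\tau\neq0$ with $\psi(u+\tau)=\psi(u)$ on an interval, and hence on $\mathbb{R}$ by analyticity. Then $f(u+\tau)=cf(u)$ for a constant $c$. Integration gives $c=1$, which is impossible because a density cannot be periodic. For the same reason $\psi$ is not constant on any interval, so (\ref{overlap}) implies {\it C4}.\qed

\medskip

\noindent{\it Proof of Theorem \ref{thm4}}: Define
\[
\dot m(v)=-\E\left(\gamma X_{12}I\{V_{12}\leqslant v\}\right),\qquad\phi_{ij}=s_{ij}(\beta_0)\int\dot m(v)I\{V_{ij}\leqslant v\}\,\nu(dv),
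\]
and
\begin{equation}\label{BS}
B=\int\dot m(v)\dot m(v)^\top\nu(dv),\qquad\Sigma=\mathrm{Var}\{\E(\phi_{12}+\phi_{21}\mid Z_1)\}.
\end{equation}
By Lemma \ref{lemder} i), $\dot m$ is bounded and
\begin{equation}\label{lin}
\sup_v|m(\beta_0+\delta,v)-\dot m(v)^\top\delta|=o(\|\delta\|).
\end{equation}
If $\delta^\top B\delta=0$, then $\gamma\,\delta^\top X_{12}=0$ almost surely, because this variable is a function of $V_{12}$. By Lemma \ref{lemder} ii) and {\it C4}, this forces $\delta=0$. Hence $B$ is positive definite.

The rest follows the minimum distance argument of Pakes and Pollard (1989). By Theorem \ref{thm3} and {\it C3}, $\hat\beta$ is consistent. Since $m(\beta_0,\cdot)=0$, equation (\ref{ulln}) gives $q_n(\hat\beta)\leqslant q_n(\beta_0)=O_p(1/n)$, and then $\|m(\hat\beta,\cdot)\|_\nu=O_p(n^{-1/2})$. By (\ref{lin}) and the positive definiteness of $B$, we get $\hat\beta-\beta_0=O_p(n^{-1/2})$.

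As $\beta\to\beta_0$, $\E\{s_{12}(\beta)-s_{12}(\beta_0)\}^2\to0$. The Donsker property of the projections, the bound on the degenerate remainder and (\ref{lin}) therefore give
\[
\sqrt n\,m_n(\beta_0+u/\sqrt n,v)=\sqrt n\,m_n(\beta_0,v)+\dot m(v)^\top u+o_p(1),
\]
uniformly in $v$ and in bounded $u$. Squaring and integrating,
\[
n\{q_n(\beta_0+u/\sqrt n)-q_n(\beta_0)\}=2\sqrt n\,u^\top U_n+u^\top Bu+o_p(1),\qquad U_n=\frac1{n(n-1)}\sum_{i\neq j}\phi_{ij}.
\]
The kernel $\phi_{12}$ is bounded with mean zero, so $\sqrt nU_n$ converges in distribution to $N(0,\Sigma)$. Since $\beta_0$ is an interior point, we may compare $\hat\beta$ with $\beta_0-B^{-1}U_n$. This gives $\sqrt n(\hat\beta-\beta_0)=-B^{-1}\sqrt nU_n+o_p(1)$ and proves the first assertion.

For the penalized estimator,
\[
q_n(\hat\beta^S)+\lambda_n\|\hat\beta^S\|_0\leqslant q_n(\beta_0)+\lambda_n\|\beta_0\|_0.
\]
The right side is $o_p(1)$, so $\bar q(\hat\beta^S)=o_p(1)$ and $\hat\beta^S$ is consistent. Its support thus contains that of $\beta_0$ with probability tending to one. Since $q_n\geqslant0$, we also have
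\[
\|\hat\beta^S\|_0-\|\beta_0\|_0\leqslant q_n(\beta_0)/\lambda_n=O_p\{1/(n\lambda_n)\}=o_p(1).
\]
This proves i). When the supports agree, $\hat\beta^S$ minimizes $q_n$ over $\{\beta\in\Theta:\beta_2=0\}$, because no point of this set has a larger penalty. Applying the preceding expansion to this submodel proves ii).\qed

\section*{References}

\begin{enumerate}[{[}1{]}]
\item Alan, S., Honor\'e, B. E., Hu, L., and Leth-Petersen, S. (2014), Estimation of panel data regression models with two-sided censoring or truncation, {\it Journal of Econometric Methods}, 3, 1-20.
\item Bergsma, W., and Dassios, A. (2014), A consistent test of independence based on a sign covariance related to Kendall's tau, {\it Bernoulli}, 20, 1006-1028.
\item Bhattacharya, P. K., Chernoff, H., and Yang, S. S. (1983), Nonparametric estimation of the slope of a truncated regression, {\it The Annals of Statistics}, 11, 505-514.
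\item Bierens, H. J. (1982), Consistent model specification tests, {\it Journal of Econometrics}, 20, 105-134.
\item Casalaina-Martin, S., Frongillo, R., Morgan, T., and Waggoner, B. (2017), Multi-observation elicitation, {\it Proceedings of the Conference on Learning Theory}; arXiv:1706.01394.
\item Chen, S., and Zhou, X. (2012), Semiparametric estimation of a truncated regression model, {\it Journal of Econometrics}, 167, 297-304.
\item Dom\'{\i}nguez, M. A., and Lobato, I. N. (2004), Consistent estimation of models defined by conditional moment restrictions, {\it Econometrica}, 72, 1601-1615.
\item Efron, B., and Petrosian, V. (1999), Nonparametric methods for doubly truncated data, {\it Journal of the American Statistical Association}, 94, 824-834.
\item Honor\'e, B. E., and Powell, J. L. (1994), Pairwise difference estimators of censored and truncated regression models, {\it Journal of Econometrics}, 64, 241-278.
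\item Jaeckel, L. A. (1972), Estimating regression coefficients by minimizing the dispersion of the residuals, {\it The Annals of Mathematical Statistics}, 43, 1449-1458.
\item Lai, T. L., and Ying, Z. (1991), Rank regression methods for left-truncated and right-censored data, {\it The Annals of Statistics}, 19, 531-556.
\item McCormack, A. (2025), On the existence of unbiased hypothesis tests: an algebraic approach, arXiv:2506.08259.
\item Nolan, D., and Pollard, D. (1987), U-processes: rates of convergence, {\it The Annals of Statistics}, 15, 780-799.
\item O'Donnell, R. (2014), {\it Analysis of Boolean Functions}, Cambridge University Press, New York.
\item Pakes, A., and Pollard, D. (1989), Simulation and the asymptotics of optimization estimators, {\it Econometrica}, 57, 1027-1057.
\item Sherman, R. P. (1994), Maximal inequalities for degenerate U-processes with applications to optimization estimators, {\it The Annals of Statistics}, 22, 439-459.
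\item Ying, Z., Yu, W., Zhao, Z., and Zheng, M. (2020), Regression analysis of doubly truncated data, {\it Journal of the American Statistical Association}, 115, 810-821.
\item Zheng, M., Lin, C., and Yu, W. (2022), Variable selection in doubly truncated regression models (in Chinese), {\it Scientia Sinica Mathematica}, 52, 1433-1448; English version, arXiv:2110.10393.
\end{enumerate}

\end{document}
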